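# Counting the cells of the basis partition through bimatrix games

Claude

*Autonomous unpublished manuscript*

**Abstract:** The closed-form solution of a parametric linear program needs one formula for each open cell of the basis partition that the program meets. Consider programs with $m$ equations, $n$ nonnegative variables and a right-hand side affine in $p$ parameters, $1\le p<m<n$. We prove that the largest number of open cells met agrees, within a factor $\binom np$, with one plus the largest number of Nash equilibria of a nondegenerate $m\times(n-m)$ bimatrix game of rank at most $p$. We also prove that these counts can be multiplied without raising the rank. Hence, for $n=2m$ and fixed $p$, the worst case is $(\gamma_p+o(1))^m$. As $p\to\infty$, $\gamma_p$ tends to the growth constant of equilibria in games of unrestricted rank, which is known to lie between $2.414$ and $2.599$. Five parameters already give $76^{\lfloor m/6\rfloor}$ cells, exponentially more than the classical $2^m$. If $m$, $n/m$ and $p$ all tend to infinity, the worst case equals McMullen's upper bound up to a factor $e^{o(m)}$.

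**Keywords:** Linear programming, Basis partition, Parametric programming, Bimatrix game, Rank of a game, Upper bound theorem.

**AMS subject classification:** 90C05, 90C31, 91A05, 52B05.

## 1 Introduction

Linear programs with $m$ equations and $n$ nonnegative variables form a space, and grouping them by optimal basis divides this space into finitely many cells. Zhao [14, 15] calls this division the *basis partition*. On each of its $\binom nm$ open cells the solution is a rational function of the data. Zhao's purpose in studying the partition is to obtain closed-form solutions of problems that contain infinitely many linear programs, such as parametric programs and controlled dynamical systems.

Such a problem usually ranges over a family with few parameters, and the length of its closed-form solution is governed by the number of cells that the family meets. We ask how large this number can be when $m$ and $n$ are large.

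For one parameter and $n=2m$, Murty [8] and Goldfarb [3] constructed examples with $2^m$ optimal bases. Amenta and Ziegler [2] used deformed products of polygons to reach the order $n^{\lfloor m/2\rfloor}$ for fixed $m$. For right-hand-side parameters, McMullen's upper bound theorem [7] shows that this order is right. When $m$ grows, however, an exponential gap opens. A product of $m/2$ polygons with $n$ edges in total has at most $(2n/m)^{m/2}$ vertices. McMullen's bound is about $2.598^m$ for $n=2m$, and about $(2en/m)^{m/2}$ for $n\gg m$. We know of no earlier lower bound with a better exponential rate than these products, for any fixed number of parameters. Upper bounds in terms of edge directions are given in [10], and approximate solutions are studied in [9].

A separate line of research asks how many Nash equilibria a nondegenerate $m\times m$ bimatrix game can have. Quint and Shubik [11] conjectured $2^m-1$. Von Stengel [12] refuted this with games whose number of equilibria has growth rate $1+\sqrt2$, and Keiding [5] derived an upper bound from McMullen's theorem. Kannan and Theobald [4] introduced the *rank* of a game, which is the rank of the sum of its payoff matrices. Games of rank one can be solved by parametric linear programming [13, 1], and can have $2^m-1$ equilibria [1].

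We show that the two extremal problems are equivalent. There are three main results.

(i) The largest number of open cells met by a family with $p$ right-hand-side parameters agrees, within a factor $\binom np$, with one plus the largest number of equilibria of a nondegenerate game of rank at most $p$ (Theorem 4.1).

(ii) Two such games can be combined so that these counts multiply while the rank remains at most $p$ (Theorem 5.1). Thus a single finite game gives an exponential lower bound for a fixed number of parameters.

(iii) If $p\to\infty$ and $p=o(n)$, the largest number of cells has the same exponential rate as the largest number of equilibria with no restriction on the rank (Theorem 6.3). Parameters in the costs, or $o(n)$ varying matrix entries, do not raise this rate. Five parameters suffice to beat $2^m$ exponentially (Theorem 6.2). When $m$, $n/m$ and $p$ tend to infinity, we determine the number of cells for right-hand-side parameters up to a factor $e^{o(m)}$ (Theorem 6.4).

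The passage from games to parametric programs in (i) follows the idea of [13, 1]. The new part is the converse. The construction in (ii) is a deformed product in the spirit of [2]. With $1\times1$ blocks it is the rank-one example of [1], which was adapted from [8]. Our numerical lower bounds use von Stengel's games [12]. We do not determine the growth constant of equilibria itself.

Section 2 fixes the terminology, and Section 3 describes games by pairs of subspaces. Results (i), (ii) and (iii) are proved in Sections 4, 5 and 6.

We always write $r=n-m$ and assume $m,r\ge1$. The complement of an index set $B$ is $N$, and $R^B$ is the space of vectors that vanish outside $B$. The support of $x$ is $\operatorname{supp}x$, and $\mathbf 1$ is an all-ones vector.

## 2 Preliminaries

An *instance* $(A,b,c)$, with $A\in R^{m\times n}$ of full row rank, stands for the programs

$$\min\{c^Tx : Ax=b,\ x\ge0\},\qquad \max\{b^Ty : A^Ty+s=c,\ s\ge0\}. \tag{2.1}$$

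For $B\subseteq\{1,\dots,n\}$, the cell $SLP(B)$ of [15] consists of the strictly feasible instances for which $B$ is the union of the supports of all primal optimal solutions.

**Definition 2.1** *For $|B|=m$, the **open cell** of $B$ is the set of instances for which $A_B$ is nonsingular and*

$$A_B^{-1}b>0,\qquad c_N-A_N^TA_B^{-T}c_B>0. \tag{2.2}$$

This is an open subset of $SLP(B)$ on which $B$ is the only optimal basis. The open cells correspond to the attraction regions of the flow studied in [14, 15].

**Definition 2.2** *A **$p$-parameter family** is a set $\{(A,b+Ht,c):t\in R^p\}$ with $H\in R^{m\times p}$. We denote by $\beta_p(m,r)$ the largest number of open cells met by a $p$-parameter family.*

The next lemma shows that $\beta_p$ is exactly the worst-case number of bases in a closed-form solution. It also shows that the degenerate cells contribute little.

**Lemma 2.3** *For every $p$-parameter family there is a list of at most $\beta_p(m,r)$ bases which contains an optimal basis of each solvable instance in the family. The family meets at most $\beta_p(m,r)\sum_{i\le p}\binom ni$ of the cells $SLP(B)$.*

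**Proof.** Put $g=(\epsilon,\epsilon^2,\dots,\epsilon^n)^T$. If the instance at $t$ is solvable, so is $(A,b+Ag+Ht,c+g)$ for $\epsilon>0$. In every basis, its basic variables and nonbasic reduced costs are nonzero polynomials in $\epsilon$. It therefore lies in the open cell of a single basis $B(t)$ for all small $\epsilon>0$. Letting $\epsilon\to0$ shows that $B(t)$ is optimal at $t$.

Choose one $t$ for each basis that occurs, and one $\epsilon$ small enough for all these $t$. The perturbed family meets all the corresponding open cells, so at most $\beta_p(m,r)$ bases occur.

For each listed basis, the $m$ basic variables and $r$ nonbasic reduced costs are affine in $t$. They have at most $\sum_{i\le p}\binom ni$ zero patterns, because a nonempty solution set of such equations is defined by at most $p$ of them.

Finally, $A$ and the supports of one optimal pair $(x,s)$ determine the cell. Indeed, an index $i\notin\operatorname{supp}x$ is in the support of an optimal solution if and only if some $d\in\ker A$ has $d_i>0$, vanishes on $\operatorname{supp}s$, and is nonnegative outside $\operatorname{supp}x$. □

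An $m\times r$ *game* is a pair of matrices $F,G\in R^{m\times r}$. When the players use mixed strategies $u\in R^m$ and $v\in R^r$, they receive $u^TFv$ and $u^TGv$. The pair $(u,v)$ is an *equilibrium* if each strategy is a best response to the other. The game is *nondegenerate* if no mixed strategy has more pure best responses than the size of its support. Its *rank* is $\operatorname{rank}(F+G)$.

**Definition 2.4** *For $p\ge1$, let $\nu_p(m,r)$ be one plus the largest number of equilibria of a nondegenerate $m\times r$ game of rank at most $p$. Let $\nu(m,r)$ be the same quantity with no restriction on the rank.*

The added one counts the artificial equilibrium of Lemke and Howson [6].

We use the following consequence of the upper bound theorem [7]. An $m$-dimensional polytope with at most $n$ facets has at most

$$2\binom{n-\lceil m/2\rceil}{\lfloor m/2\rfloor} \tag{2.3}$$

vertices.

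## 3 Some properties of pairs of subspaces

We need a coordinate-free form of the usual description of games by best-response polytopes [6, 12], in which the rank of the game remains visible.

**Definition 3.1** *A **pair of type** $(m,r)$ consists of subspaces $X,S\subseteq R^{m+r}$ with $\dim X=r+1$ and $\dim S=m+1$.*

- *It is **nondegenerate** if every nonzero $x\ge0$ in $X$ has at least $m$ positive entries, and every nonzero $s\ge0$ in $S$ has at least $r$.*
- *A set $B$ is **complementary** if there are nonzero nonnegative $x\in X$ and $s\in S$ with supports $B$ and $N$, respectively.*
- *The number $\rho(X,S)$ is the rank of the bilinear form $x^Ts$ on $X\times S$.*

**Lemma 3.2** *Let $B$ be a complementary set of a nondegenerate pair. Then $|B|=m$, the spaces $X\cap R^B$ and $S\cap R^N$ are lines, and the coordinate projections $X\to R^N$ and $S\to R^B$ are onto. Every sufficiently close pair is nondegenerate and has $B$ as a complementary set.*

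**Proof.** Nondegeneracy gives $|B|\ge m$ and $|N|\ge r$, so both are equalities. Let $x\in X$ be nonnegative with support $B$. If $x'\in X\cap R^B$ were independent of $x$, the line $x+\lambda x'$ would contain a nonzero nonnegative vector with smaller support. Hence $X\cap R^B$ is a line, and $X\to R^N$ is onto by a dimension count. The same argument applies to $S$.

By surjectivity, these two lines depend continuously on the pair, so $B$ remains complementary under small perturbations. Nondegeneracy is also an open condition, because the nonnegative unit vectors with fewer than $m$ (or $r$) positive entries form a compact set. □

To a game $(F,G)$ we attach the pair

$$\begin{aligned}X(F)&=\{(\tau\mathbf 1-Fv,\ v):\tau\in R,\ v\in R^r\},\\ S(G)&=\{(u,\ \sigma\mathbf 1-G^Tu):\sigma\in R,\ u\in R^m\}.\end{aligned} \tag{3.1}$$

On this pair,

$$x^Ts=\tau\,\mathbf 1^Tu+\sigma\,\mathbf 1^Tv-u^T(F+G)v. \tag{3.2}$$

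For any vectors $a$ and $d$, the pair is unchanged by the substitutions

$$F\to F+\mathbf 1a^T,\qquad G\to G+d\mathbf 1^T. \tag{3.3}$$

**Lemma 3.3** *The number $\nu_p(m,r)$ is the largest number of complementary sets of a nondegenerate pair of type $(m,r)$ with $\rho(X,S)\le p+2$.*

**Proof.** Consider a nonzero nonnegative $x\in X(F)$. Its first $m$ entries are all positive unless $v\ne0$ and $\tau=\max_i(Fv)_i$. In that case the zeros among them are the pure best responses to $v/\mathbf 1^Tv$. The same holds for $S(G)$. Hence the pair is nondegenerate if and only if the game is.

For a nondegenerate game, nonzero nonnegative $x\in X(F)$ and $s\in S(G)$ with disjoint supports have complementary supports. If $v=0$ or $u=0$, then both vanish, and the complementary set is $\{1,\dots,m\}$. Otherwise, disjointness says that the normalized vectors $u,v$ form an equilibrium.

Every equilibrium arises in this way, and by Lemma 3.2 it is determined by its complementary set. So there is exactly one more complementary set than there are equilibria. Moreover, (3.2) gives $\rho\le\operatorname{rank}(F+G)+2$.

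Conversely, let a nondegenerate pair have a complementary set. Permute the coordinates so that this set is $\{1,\dots,m\}$. Multiplying a coordinate of $X$ by a positive number and dividing the same coordinate of $S$ by it preserves signs and $\rho$. We may therefore assume $(\mathbf 1,0)\in X$ and $(0,\mathbf 1)\in S$. By Lemma 3.2, the pair then has the form (3.1).

Use (3.3) to make the first row and the first column of $F+G$ zero. The last term of (3.2) then involves neither $u_1$ nor $v_1$. Taking $\mathbf 1^Tu$ and $\mathbf 1^Tv$ as variables in place of $u_1$ and $v_1$, we obtain $\rho=\operatorname{rank}(F+G)+2$. Thus $\rho\le p+2$ gives a game of rank at most $p$. □

**Lemma 3.4** *Let $p\ge1$.*

*(i) If $p\ge\min(m,r)-1$, then $\nu_p(m,r)=\nu(m,r)$.*

*(ii) For every game of rank at most $p$, there is a game with the same pair (3.1), with positive payoffs, and of rank at most $p$.*

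*(iii) The function $\nu_p(m,r)$ is symmetric, and nondecreasing in each argument.*

**Proof.** (i) We always have $\rho\le\min(m,r)+1$. Apply Lemma 3.3.

(ii) Put $Z=F+G$. If $Z=0$, add a large constant to all payoffs, which gives rank one. Otherwise choose $g,h$ with $g^TZh=1$ and set

$$F'=F+\lambda\mathbf 1g^TZ+\tfrac12\lambda^2\mathbf 1\mathbf 1^T,\qquad G'=G+\lambda Zh\mathbf 1^T+\tfrac12\lambda^2\mathbf 1\mathbf 1^T .$$

These changes have the form (3.3), and both matrices are positive for large $\lambda$. Their sum is $(I+\lambda\mathbf 1g^T)Z(I+\lambda h\mathbf 1^T)$, which has rank at most $p$.

(iii) Symmetry follows by exchanging the players. Given a nondegenerate game, append the row $-g^T$ to $F$ and the row $g^T$ to $G$. The rank does not change. If all entries of $g$ are large, the new row is strictly dominated, so the equilibria do not change either.

Nondegeneracy can now fail only for a vector $s$ whose new coordinate is positive. Scale that coordinate to one. The other $n$ coordinates then form a point of $S(G)-(0,g)$. Such a point has at least $m+2$ zeros only if $(0,g)\in S(G)+R^J$ for some $J$ with $|J|=r-2$.

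Each $S(G)+R^J$ is a proper subspace of $R^n$. It does not contain all vectors $(0,g)$, since these together with $S(G)$ span $R^n$. For generic $g$, the vector $s$ therefore has at least $1+n-(m+1)=r$ positive entries. □

When $F$ and $G$ are positive, every nonzero nonnegative vector in (3.1) has $\tau>0$ or $\sigma>0$, respectively. We can then normalize $\tau=\sigma=1$.

## 4 Cells and equilibria

Call a subspace of dimension $d$ *uniform* if none of its nonzero vectors has $d$ zero entries. Equivalently, any $d$ coordinates are linearly independent on it. The uniform subspaces are dense among the subspaces of dimension $d$.

**Theorem 4.1** *For all $p\ge1$ we have $\nu_p(m,r)\le\beta_p(m,r)$. If $p<m$, then*

$$\nu_p(m,r)\ \le\ \beta_p(m,r)\ \le\ \frac1{p+1}\binom np\,\nu_p(m-p,r)\ \le\ \binom np\,\nu_p(m,r). \tag{4.1}$$

**Proof.** *From games to programs.* Take a game attaining $\nu_p(m,r)$. By Lemma 3.4 (ii), we may assume that $F,G>0$ and $F+G=UV^T$, where $U$ and $V$ have $p$ columns. Consider the family

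$$A=(-I,\ G),\qquad b(t)=-\mathbf 1+Ut,\qquad c=(0,\mathbf 1). \tag{4.2}$$

Let $B$ be a complementary set, with vectors $x=(\mathbf 1-Fv,v)$ and $s=(u,\mathbf 1-G^Tu)$. Then

$$Ax=-\mathbf 1+(F+G)v=b(V^Tv),\qquad A^Tu+s=c .$$

The matrix $A_B$ is nonsingular. Indeed, if $A_B^Ty=0$, then $-A^Ty=(y,-G^Ty)$ lies in $S(G)\cap R^N$, so it is a multiple of $s$. It has $\sigma=0$, whereas $s$ has $\sigma=1$. Hence $y=0$.

Thus the instance at $t=V^Tv$ satisfies (2.2). The family meets the open cell of every complementary set, which proves the first inequality.

*From programs to games.* Take a family attaining $\beta_p(m,r)$, and set

$$X=\{x: Ax\in\operatorname{range}(b,H)\},\qquad S=\operatorname{range}(c,A^T).$$

Since the cells are open, we may perturb $(A,b,H,c)$ slightly without losing any of them. We may therefore assume that $(b,H)$ has rank $p+1$, and that $X$ and $S$ are uniform, of dimensions $r+p+1$ and $m+1$.

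For $x\in X$,

$$x^T(\sigma c-A^Ty)=\sigma\,c^Tx-y^TAx .$$

This depends on $x$ only through $c^Tx$ and the vector $Ax$, which lies in a space of dimension $p+1$. So the form $x^Ts$ has rank at most $p+2$ on $X\times S$.

For an index set $J$ with $|J|=p$, put

$$X_J=\{x\in X:x_J=0\},\qquad S_J=\{s\in S:s_J=0\},$$

and delete the coordinates in $J$. By uniformity, these spaces have dimensions $r+1$ and $m-p+1$, and their nonzero vectors have at least $m-p$ and $r$ nonzero entries, respectively. Thus $(X_J,S_J)$ is a nondegenerate pair of type $(m-p,r)$ with $\rho\le p+2$. By Lemma 3.3, it has at most $\nu_p(m-p,r)$ complementary sets.

Suppose that the family meets the open cell of $B$. The space $X\cap R^B$ has dimension $p+1$ and contains a vector positive on $B$. Its nonnegative vectors therefore form a pointed polyhedral cone of dimension $p+1$, which has at least $p+1$ extreme rays.

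On an extreme ray at least $\dim X-1=r+p$ coordinates vanish, and by uniformity exactly that many do. Its support is thus $B\setminus J$ for some $J\subset B$ with $|J|=p$. Different rays give different sets $J$.

The optimal dual slack lies in $S$ and has support $N$, so it vanishes on $J$. Hence $B\setminus J$ is a complementary set of $(X_J,S_J)$. Counting the pairs $(B,J)$ gives

$$(p+1)\,\beta_p(m,r)\le\binom np\nu_p(m-p,r).$$

The last inequality in (4.1) follows from Lemma 3.4 (iii). □

The second half of this proof also applies when the costs and a part of the matrix vary. Say that a set of instances has *width at most* $q$ if there are subspaces $X$ and $S$, with

$$\dim X\le r+q+1,\qquad \dim S\le m+q+1,$$

such that, for every instance in the set, $X$ contains all solutions of $Ax=b$ and $S$ contains all vectors $c-A^Ty$.

For example, let $b$ and $c$ be affine in $p$ parameters, and let $A=A_0+UWV^T$. Here $A_0$ is fixed and has full row rank, $U$ and $V$ are fixed with $k$ columns, and $W$ varies arbitrarily. Then the width is at most $p+k$. This includes arbitrary changes in $k$ prescribed entries of $A$.

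**Theorem 4.2** *A set of instances of width at most $q$, where $q<\min(m,r)$, meets at most $\binom nq^2\nu(m-q,r-q)$ open cells.*

**Proof.** Enlarge $X$ and $S$ to dimensions $r+q+1$ and $m+q+1$. Suppose that the open cell of $B$ is met at $(A,b,c)$. Then $X$ contains a nonnegative vector with support $B$, and it projects onto $R^N$ because it contains $\ker A$. Likewise, $S$ contains a nonnegative vector with support $N$ and projects onto $R^B$. These properties persist under small perturbations of $X$ and $S$, so we may assume that both are uniform.

An extreme ray of $\{x\in X\cap R^B:x\ge0\}$ now has support $B\setminus J$, with $J\subset B$ and $|J|=q$. An extreme ray of $\{s\in S\cap R^N:s\ge0\}$ has support $N\setminus J'$, with $J'\subset N$ and $|J'|=q$.

Fix $(J,J')$. Restrict both spaces to the vectors vanishing on $J\cup J'$, and delete these coordinates. By uniformity we obtain a nondegenerate pair of type $(m-q,r-q)$. Every $B$ assigned to $(J,J')$ gives a different complementary set $B\setminus J$ of this pair. There are at most $\binom nq^2$ choices of $(J,J')$. □

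## 5 Products of games of fixed rank

Placing two games along a diagonal multiplies their numbers of complementary sets, but adds their ranks. We remove the increase in rank by a small off-diagonal perturbation, followed by different scalings for the two players.

**Theorem 5.1** *For all $p,m_1,m_2,r_1,r_2\ge1$,*

$$\nu_p(m_1+m_2,\ r_1+r_2)\ \ge\ \nu_p(m_1,r_1)\,\nu_p(m_2,r_2). \tag{5.1}$$

**Proof.** Choose games attaining the two factors on the right. By Lemma 3.4 (ii), we may assume $F_i,G_i>0$ and $F_i+G_i=U_iV_i^T$, where all $U_i$ and $V_i$ have $p$ columns. Define

$$F_\epsilon=\begin{pmatrix}F_1&\epsilon\,U_1V_2^T\\0&F_2\end{pmatrix},\qquad G_\epsilon=\begin{pmatrix}G_1&0\\ \epsilon\,U_2V_1^T&G_2\end{pmatrix}.$$

First let $\epsilon=0$. A nonzero nonnegative vector of $X(F_0)$ has $\tau>0$. It therefore consists of nonzero nonnegative vectors of $X(F_1)$ and $X(F_2)$ with the same $\tau$, and has at least $m_1+m_2$ positive entries. The same reasoning applies to $S(G_0)$, so the pair is nondegenerate.

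Normalizing $\tau=\sigma=1$ in both blocks shows that the union of a complementary set of the first game and one of the second is complementary. By Lemma 3.2, we can fix $\epsilon>0$ so small that $(X(F_\epsilon),S(G_\epsilon))$ is nondegenerate and retains all these complementary sets.

Now multiply the second block of *columns* of $F_\epsilon$ by $\epsilon^{-2}$, and the second block of *rows* of $G_\epsilon$ by $\epsilon^{-2}$. This gives

$$F=\begin{pmatrix}F_1&\epsilon^{-1}U_1V_2^T\\0&\epsilon^{-2}F_2\end{pmatrix},\qquad G=\begin{pmatrix}G_1&0\\ \epsilon^{-1}U_2V_1^T&\epsilon^{-2}G_2\end{pmatrix}.$$

By (3.1), these operations only rescale some coordinates of $X(F_\epsilon)$ and $S(G_\epsilon)$ by positive numbers. They preserve nondegeneracy and all complementary sets. Finally,

$$F+G=\begin{pmatrix}U_1\\ \epsilon^{-1}U_2\end{pmatrix}\begin{pmatrix}V_1\\ \epsilon^{-1}V_2\end{pmatrix}^T$$

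has rank at most $p$. □

Combining this with Theorem 4.1 and Lemma 3.4 (i) and (iii), we can turn arbitrary games into parametric programs.

**Corollary 5.2** *Let $p\ge1$, and let $m_j,r_j\ge1$ satisfy $\min(m_j,r_j)\le p+1$ for $j=1,\dots,K$. If $\sum m_j\le m$ and $\sum r_j\le r$, then*

$$\beta_p(m,r)\ \ge\ \nu_p(m,r)\ \ge\ \prod_{j=1}^K\nu(m_j,r_j). \tag{5.2}$$

The number of parameters does not depend on the number $K$ of factors.

## 6 Growth rates

We first recall the construction of von Stengel [12]. We include the proof because rectangular games are needed as well. Let

$$D(k,l)=\sum_i2^i\binom ki\binom li$$

be the Delannoy numbers.

**Lemma 6.1** *For $k,l\ge1$, we have $\nu(2k,2l)\ge D(k,l)+D(k-1,l-1)$.*

**Proof.** Let $n=2k+2l$ and $(\zeta_1,\dots,\zeta_n)=(2,1,4,3,\dots,n,n-1)$. Using polynomials $f$ and $g$, put

$$X=\{(f(\zeta_i))_i:\deg f\le2l\},\qquad S=\{(g(i))_i:\deg g\le2k\}.$$

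This pair has type $(2k,2l)$. It is nondegenerate by the bound on the number of roots of a polynomial.

Encode a set $B$ of size $2k$ by its indicator word. Suppose that the word is a concatenation of blocks $11$, $00$ and $0110$. Then $B$ splits into pairs of consecutive integers, and so does $\{\zeta_i:i\in N\}$. The polynomials

$$g(z)=\prod_{i\in B}(z-i),\qquad f(z)=\prod_{i\in N}(z-\zeta_i)$$

are therefore nonnegative at $1,\dots,n$. Hence $B$ is complementary.

Such a word has $l$ blocks of the form $00$ or $0110$, with blocks $11$ in the $l+1$ gaps. The number of these words is the coefficient of $z^k$ in

$$\frac{(1+z)^l}{(1-z)^{l+1}}=\sum_i\binom li\frac{(2z)^i}{(1-z)^{i+1}},$$

which is $D(k,l)$.

There are $D(k-1,l-1)$ further words of the form $10\,w\,01$, where $w$ is a concatenation as above. For these, $f$ and $g$ both have the roots $1$ and $n$, and their other roots come in consecutive pairs. Thus $-f$ and $-g$ show that these sets are complementary too. □

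In particular, $\nu(6,6)\ge63+13=76$. The Cauchy–Schwarz inequality also gives

$$\nu(2k,2k)\ \ge\ \sum_i\Big(2^{i/2}\binom ki\Big)^2\ \ge\ \frac{(1+\sqrt2)^{2k}}{k+1}. \tag{6.1}$$

• **The case $n=2m$.**

**Theorem 6.2** *For each $p\ge1$, the following limits exist and are equal:*

$$\gamma_p:=\lim_{m\to\infty}\beta_p(m,m)^{1/m}=\lim_{m\to\infty}\nu_p(m,m)^{1/m}.$$

*The sequence $\gamma_p$ is nondecreasing, and*

$$\lim_{p\to\infty}\gamma_p=\gamma:=\lim_{m\to\infty}\nu(m,m)^{1/m},\qquad 1+\sqrt2\le\gamma\le\sqrt{27/4}.$$

*Moreover, $\beta_5(m,m)\ge76^{\lfloor m/6\rfloor}$, so that $\gamma_5>2.058$.*

**Proof.** By Theorem 5.1, the sequence $\nu_p(m,m)$ is supermultiplicative, and it is at most $4^m$. By Fekete's lemma, $\nu_p(m,m)^{1/m}$ converges to its supremum. By (4.1), $\beta_p(m,m)^{1/m}$ has the same limit.

Taking $p$ large in (5.1) shows that $\nu$ is supermultiplicative too, so $\gamma$ exists. Clearly $\gamma_p\le\gamma_{p+1}\le\gamma$. Lemma 3.4 (i) gives

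$$\gamma_p\ge\nu(p+1,p+1)^{1/(p+1)},$$

and the right-hand side tends to $\gamma$.

The lower bound on $\gamma$ follows from (6.1). The upper bound is that of [5]. In a positive game, different complementary sets give different vertices of the polytope $\{u\ge0:G^Tu\le\mathbf 1\}$. For $n=2m$, the $m$th root of (2.3) tends to $\sqrt{27/4}$.

The last assertion is (5.2) with $m_j=r_j=6$. □

**Remarks:** The theorem also has a geometric form. The dual feasible region in (4.2) is a polytope, and the dual objective depends only on $(\mathbf 1^Ty,U^Ty)$. Each open cell met gives a different unique optimizer, and hence a different vertex of this projection. So there are polytopes of dimension $6K$, with at most $12K$ facets, which have a projection into $R^6$ with at least $76^K$ vertices.

Three parameters already improve on products of polygons when $n=3m$. Lemma 6.1 and (5.2) give $\beta_3(4K,8K)\ge48^K$, whereas a product of $2K$ polygons with $12K$ edges has at most $36^K$ vertices.

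The constant $\gamma_p$ also controls all finite sizes. By symmetry and (5.1), we have $\nu_p(m,r)^2\le\nu_p(n,n)\le\gamma_p^{\,n}$. Hence (4.1) gives

$$\beta_p(m,r)\le\frac1{p+1}\binom np\,\gamma_p^{(n-p)/2}\qquad(p<m). \tag{6.2}$$

In particular, a single one-parameter family with $m\ge2$ meeting more than $n\,2^{(n-3)/2}$ open cells would imply $\gamma_1>2$. It would thus improve the examples of [8, 3] exponentially.

• **Arbitrary proportions.**

**Theorem 6.3** *Let $p=p(n)\to\infty$ with $p=o(n)$. Then, uniformly in $1\le m<n$,*

$$\ln\beta_p(m,n-m)=\ln\nu(m,n-m)+o(n).$$

*The same formula holds for the largest number of open cells met by a set of instances of width at most $p$.*

**Proof.** A $p$-parameter family has width at most $p$. It therefore suffices to prove the upper bound for sets of width at most $p$, and the lower bound for $\beta_p$.

We have $\binom np=e^{o(n)}$. If $p<\min(m,r)$, the upper bound follows from Theorem 4.2 and the monotonicity of $\nu$. Otherwise, for large $n$, there are only $\binom nm\le\binom np$ open cells in all.

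For the lower bound, fix $\eta\in(0,1/2)$ and divide $[0,1]$ into finitely many intervals of positive length at most $\eta^2$. For each interval, consider the pairs of positive integers $(k,l)$ with $k/(k+l)$ in that interval. Choose one for which $\ln\nu(k,l)/(k+l)$ is within $\eta$ of its supremum over these pairs. This supremum is at most $\ln2$. For large $n$, $p$ exceeds all the chosen $k$.

Suppose that $\min(m,r)\ge\eta n$, and take the pair $(k,l)$ chosen for the interval containing $m/n$. Then

$$\frac k{k+l}\le(1+\eta)\frac mn,\qquad \frac l{k+l}\le(1+\eta)\frac rn .$$

We can therefore apply (5.2) with $K=\lfloor n/((1+\eta)(k+l))\rfloor$ copies of $(k,l)$. This gives

$$\ln\beta_p(m,r)\ \ge\ \frac{\ln\nu(m,r)-\eta n}{1+\eta}-\ln\nu(k,l)\ \ge\ \ln\nu(m,r)-2\eta n-C_\eta ,$$

where $C_\eta$ depends only on $\eta$.

If $\min(m,r)<\eta n$, then $\ln\beta_p(m,r)\ge0$, while $\ln\nu(m,r)\le\ln\binom nm\le\eta n\ln(e/\eta)$. Since $\eta$ is arbitrary, the lower bound follows. □

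• **Few equations.**

**Theorem 6.4** *Let $m$, $n/m$ and $p$ tend to infinity at arbitrary rates, and put $k=\lfloor m/2\rfloor$. Then*

$$\beta_p(m,n-m)=\Big(\frac{en}k\Big)^k e^{o(m)} .$$

**Proof.** Different open cells met by a family give different vertices of the fixed pointed polyhedron $\{y:A^Ty\le c\}$. One further inequality makes this polyhedron bounded without removing a vertex. By (2.3),

$$\beta_p(m,r)\le2\binom{n+1}k\le2\Big(\frac{e(n+1)}k\Big)^k=\Big(\frac{en}k\Big)^ke^{o(m)} .$$

For the lower bound, write $k=k_1+\dots+k_K$, where $1\le k_j\le p/2$ and $K=\lceil k/\lfloor p/2\rfloor\rceil=o(k)$. Put $\lambda=\lfloor r/(2k)\rfloor$, which tends to infinity. By Lemma 6.1 and the inequality $j!\le ej\,(j/e)^j$,

$$\nu(2k_j,2\lambda k_j)\ \ge\ 2^{k_j}\binom{\lambda k_j}{k_j}\ \ge\ \frac{\big(2(\lambda-1)k_j\big)^{k_j}}{k_j!}\ \ge\ \frac{\big(2e(\lambda-1)\big)^{k_j}}{ek_j}.$$

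Corollary 5.2 and the arithmetic–geometric mean inequality now give

$$\beta_p(m,r)\ \ge\ \big(2e(\lambda-1)\big)^k\,(ek/K)^{-K}.$$

Finally, $2(\lambda-1)=(1-o(1))\,n/k$ and $(ek/K)^K=e^{o(k)}$. □

Thus, in this range, an arbitrarily slowly growing number of parameters can expose as many vertices as a polytope of the given size can have, up to a factor $e^{o(m)}$.

## 7 Conclusions

Section 4 identifies the worst-case length of a closed-form solution with $p$ right-hand-side parameters. Within a factor $\binom np$, it is the largest equilibrium count of a nondegenerate game of rank at most $p$.

Section 5 shows that these counts multiply at fixed rank. Consequently, every finite nondegenerate game gives an exponential lower bound for parametric programs with a fixed number of parameters.

Section 6 shows that the rank restriction disappears on the exponential scale when $p\to\infty$ and $p=o(n)$. For $n=2m$, any improvement of the bounds $1+\sqrt2$ and $\sqrt{27/4}$ in either problem therefore transfers to the other. When $m$, $n/m$ and $p$ tend to infinity, the count for right-hand-side parameters is determined up to $e^{o(m)}$.

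Three questions are not settled here. The first is the value of $\gamma$. The second is whether $\gamma_1=2$; by our results, this holds if and only if the Quint–Shubik bound is true for nondegenerate square games of rank at most one. The third concerns families in which a few parameters change the matrix by perturbations of large rank, which Theorem 4.2 does not cover.
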